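# THE COST OF A PERFECT MAP: Exponential Lower Bounds for Bayes Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network displays a dependency between two variables whenever the conditioning set fails to separate them. We ask how strong all the displayed dependencies can be at once. The *cost* of a network is the least ratio between the largest entropy of a variable and the smallest conditional mutual information of a displayed dependency, over all finite-valued distributions that obey the network. The number of values is unrestricted. For Markov networks on $n$ nodes the worst cost is $\Theta(n^3)$. For Bayes networks we prove that: 1) the worst cost is exponential in $n$, even with two parents per node; 2) for each fixed width $w$ it is $\Theta(n^{w+3})$; 3) some networks display almost every triplet as dependent, although in every distribution obeying them almost every triplet carries at most $2^{-n/\log^3 n}$ times the largest entropy; and 4) a random network of constant mean degree $d$ has, with high probability, polylogarithmic cost if $d<1$ and exponential cost if $d>1$. In the last case, no nonsingular Gaussian distribution obeying the network is $\lambda$-strong-faithful unless $\lambda$ is exponentially small.

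## 1. INTRODUCTION: from Nonzero to Strong Dependencies

A network is read in two ways. Separated variables are taken to be independent, and connected variables are taken to be relevant to each other. In his comparison of Markov and Bayes networks, Pearl [1986] justified the first reading and asked whether a given undirected graph is a *perfect map* of some distribution, so that the second reading is correct as well. He also argued that directed graphs are the richer language, because they can show a dependency being created by an observation.

Perfect maps are now known to exist for both kinds of network [Geiger & Pearl, 1990, 1993]. Indeed, a typical distribution obeying a Bayes network has every dependency the network displays [Meek, 1995; Boeken, Forré & Mooij, 2024]. These theorems, however, only make the dependencies nonzero. A fact that supplies $2^{-100}$ bits about a hypothesis is not worth consulting. Can the theorems be improved so that every displayed dependency is substantial?

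Independent copies of a distribution can always be stacked until each dependency is worth a full bit, so the real question is how large the variables must become. A product with one factor per dependency, as used by Geiger and Pearl, gives each variable exponentially many bits. We show that for Bayes networks exponential size cannot be avoided. Dependencies created by different observations compete for the same information, and a sparse network can place exponentially many of them in competition.

The closest earlier work concerns Gaussian models. Such a model is *$\lambda$-strong-faithful* if every displayed dependency has partial correlation exceeding $\lambda$ in absolute value [Zhang & Spirtes, 2003]. Kalisch & Bühlmann [2007] assume a condition of this kind in their analysis of structure learning. Uhler, Raskutti, Bühlmann & Yu [2013] showed, for several families of graphs, that the parameters violating it occupy most of the parameter cube. Drton, Henckel, Hollering & Misra [2024] studied when one small partial correlation forces another to be small. These results leave room for a well-chosen distribution to succeed. Our lower bounds hold for every distribution, with no parametric assumption. In the Gaussian case they show that, on almost every random network of constant mean degree above one, the strong-faithful set is empty unless $\lambda$ is exponentially small.

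Section 2 defines the cost and gives three elementary inequalities. Section 3 treats Markov networks, which serve as a yardstick. Sections 4 and 5 contain the main results, which concern Bayes networks:

1. exponential upper and lower bounds on the worst cost (Theorems 2 and 3);
2. its exact order of growth at each fixed width (Theorem 4);
3. networks in which almost all displayed dependencies must be weak (Theorem 5);
4. a threshold for random networks, with its Gaussian consequence (Theorem 6 and Corollary 1).

## 2. AN INFORMATIONAL MEASURE OF PERFECTION

Let $U$ be a set of $n$ finite-valued variables, identified with the nodes of a network $G$. The network is an undirected graph (Markov) or a directed acyclic graph (Bayes). A *triplet* $(a,S,b)$ consists of two distinct nodes and a set $S\subseteq U-\{a,b\}$.

Paths do not repeat nodes and may traverse arrows in either direction. A *collider* of a path is an interior node at which its two arrows meet head-to-head. We write $An(S)$ for $S$ together with its ancestors, and call $S$ *ancestral* if $An(S)=S$. A path in a Bayes network is *active* given $S$ if its colliders lie in $An(S)$ and its other nodes lie outside $S$. A path in a Markov network is active if it avoids $S$. A path that is not active is *blocked*.

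**Definition:** A triplet $(a,S,b)$ is *displayed* by $G$ if some path from $a$ to $b$ is active given $S$. A distribution $P$ *fits* $G$ if the independence $X\perp Y\mid S$ holds whenever $S$ blocks all paths between the sets $X$ and $Y$. In Pearl's terms, $G$ is an I-map of $P$.

A distribution fits a Bayes network exactly when it is the product of the conditional distributions of the nodes given their parents. A normalized product of nonnegative functions on the cliques of a Markov network fits that network [Lauritzen, 1996].

**Definition:** The *strength* of $(a,S,b)$ is the conditional mutual information $I(a;b\mid S)$, in bits. Let $s(P)$ be the least strength of a displayed triplet, and let $h(P)$ be the largest entropy $H(v)$ of a single variable. Then

$$\operatorname{cost}(G)=\inf\{\,h(P)/s(P)\;:\;P\text{ fits }G,\ s(P)>0\,\}.$$

A network without links has cost zero.

**Remarks:** For a fitting $P$, the condition $s(P)>0$ says that $G$ is a perfect map. If the variables have at most $q$ values, some displayed triplet has strength at most $(\log q)/\operatorname{cost}(G)$. The definition is modeled on the information ratio of secret sharing, where summing Shannon inequalities is a standard way to prove lower bounds [Csirmaz, 1997].

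To *stack* several fitting distributions, sample them independently and give each node the tuple of its values. The result fits $G$, and entropies and strengths add.

Pearl assumes $P>0$. Our lower bounds do not need this. Our constructions are products of local factors, which can be made positive with arbitrarily small changes to all entropies. Every bound on the cost therefore holds under either convention.

We use two standard rules [Cover & Thomas, 2006], in which commas denote unions:

$$I(x;Y,W\mid R)=I(x;Y\mid R)+I(x;W\mid R,Y),\tag{1}$$

$$x\perp W\mid R,Y\quad\Longrightarrow\quad I(x;W\mid R)\le I(x;Y\mid R).\tag{2}$$

**Lemma 1:** Every distribution has the following properties.

(a) *Splitting.* If $x\perp u,v,C\mid R,t$, then
$$I(x;u\mid R)+I(x;v\mid R,u,C)\le I(x;t\mid R).$$

(b) *Series.* If $x\perp y_{j+1}\mid R,y_j$ for $0\le j<m$, then
$$\sum_{j<m} I(x;y_j\mid R,y_{j+1})\le I(x;y_0\mid R).$$

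(c) *Parallel.* If $u_1,\dots,u_m$ are mutually independent given $R,Y$, and $u_{-l}$ denotes all of them except $u_l$, then
$$\sum_l I(Y;u_l\mid R,u_{-l})\le H(Y).$$

**Proof:** By (1), the left side of (a) is at most $I(x;u,v,C\mid R)$. Now apply (2).

For (b), use (a) with $t=v=y_j$, $u=y_{j+1}$ and $C=\emptyset$. The resulting bounds telescope.

In (c), the $l$-th term equals $H(u_l\mid R,u_{-l})-H(u_l\mid R,Y)$. This is at most $I(Y;u_l\mid R,u_1,\dots,u_{l-1})$, and these quantities sum to at most $H(Y)$. Q.E.D.

### Illustration

A witness $t$ knows something about an event $x$ and sends a note $u$ to a clerk $v$. A bell $c$ responds jointly to the states of the witness and the clerk:

$$x\to t\to u\to v,\qquad t\to c\leftarrow v.$$

The network displays both $(x,\emptyset,v)$ and $(x,\{u,c\},v)$. The first dependency can use only what the witness put in the note. The second can use only what she left out. By Lemma 1(a), their strengths sum to at most $I(x;t)$.

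All our lower bounds extend this argument. If $J$ displayed triplets have total strength at most $h(P)$ in every fitting $P$, then the cost is at least $J$.

## 3. MARKOV NETWORKS: a Yardstick

**Theorem 1:** The largest cost of a Markov network on $n$ nodes is $\Theta(n^3)$.

**Proof:** Fix two nodes $a,b$. Put a bit on each edge, and let $\sigma_v$ be the sum modulo 2 of the bits at $v$. Choose the bits uniformly subject to $\sigma_v=0$ for all $v\ne a,b$, and let each variable list the bits on its edges. This distribution is a product of node and edge constraints, so it fits the graph.

Suppose $a$ and $b$ lie in one component after $S$ is removed. Summing $\sigma_v$ over that component shows that $S$ determines $\sigma_a+\sigma_b$. Flipping the bits along a path from $a$ to $b$ in the component preserves the distribution, leaves $S$ unchanged and flips $\sigma_a$. Hence $I(a;b\mid S)\ge H(\sigma_a\mid S)=1$. Stacking over all pairs gives cost at most $n^3$.

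For the lower bound, take two paths $x_0,\dots,x_m$ and $y_0,\dots,y_m$, and join each of $u_1,\dots,u_m$ to both $x_0$ and $y_0$. The $m^3$ triplets

$$(x_i,\ \{x_{i+1},y_{j+1}\}\cup u_{-l},\ y_j),\qquad 0\le i,j<m,\quad 1\le l\le m,$$

are displayed. Apply Lemma 1(b) to the sum over $j$ and then to the sum over $i$. The total strength is at most

$$\sum_l I(x_0;y_0\mid u_{-l})\le\sum_l I(x_0,y_0;u_l\mid u_{-l})\le 2h(P),$$

by (2) and Lemma 1(c). The graph has $3m+2$ nodes and cost at least $m^3/2$. Isolated nodes give the other values of $n$. Q.E.D.

Expressing connectivity by parity constraints is an old device [Karchmer & Wigderson, 1993], and parity constructions have also been used in directed models [Evans, 2021]. We next see how far the device reaches when links have directions.

## 4. BAYES NETWORKS

### 4.1 Constructing Strong Dependencies

In a directed graph, a bit sent toward an unobserved sink is lost. The construction must therefore be told which part of the network lies above the observations.

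**Lemma 2:** Let $T$ be an ancestral set containing two nodes $a,b$ of a Bayes network $D$. There is a fitting distribution, with at most $n$ bits per variable, in which $I(a;b\mid S)\ge1$ for every triplet $(a,S,b)$ such that

(i) $T\subseteq An(S\cup\{a,b\})$, and

(ii) some path from $a$ to $b$ within $T$ meets $S$ only at colliders.

**Proof:** Put a bit on each arrow within $T$, and let $\sigma_v$ be the sum modulo 2 of the bits entering and leaving $v$. Let $Z$ consist of the nodes of $T-\{a,b\}$ with no child in $T$. Generate the variables from parents to children as follows.

- Each of $a,b$ chooses its outgoing bits uniformly. It holds these bits and its own $\sigma$.
- Each $z\in Z$ holds $\sigma_z$.
- Every other $v\in T$ chooses its outgoing bits uniformly subject to $\sigma_v=0$, and holds them.
- Each $v\notin T$ holds $\sigma_z$ for all its ancestors $z\in Z$.

The last rule only copies from parents, since a directed path from $z$ leaves $T$ at once and cannot return. Thus the distribution fits $D$. The bits are uniform on the solutions of the equations $\sigma_v=0$, $v\in T-Z-\{a,b\}$.

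Summing over $T$ gives $\sigma_a+\sigma_b=\sum_{z\in Z}\sigma_z$. No $z\in Z$ is an ancestor of $a$ or $b$, so (i) places $Z$ in $An(S)$. Therefore $S$ determines $\sigma_a+\sigma_b$.

Now flip the bits along the path in (ii). This flips $\sigma_a$ and $\sigma_b$, preserves every other $\sigma_v$, and changes no bit leaving a node of $S$. So $\sigma_a$ is uniform given $S$, and $I(a;b\mid S)\ge1$. Q.E.D.

Let $\varphi=(1+\sqrt5)/2$, and let $\alpha(D)$ be the number of ancestral sets of $D$.

**Theorem 2:** The cost of a Bayes network $D$ on $n$ nodes is at most each of the following:

(a) $n$ times the number of paths in $D$ with at least one link;

(b) $n^3\alpha(D)$;

(c) $n^3\varphi^n$.

**Proof:** Take an active path for $(a,S,b)$, and let $C$ be its set of colliders. Following its arrows from any node leads to a collider or an endpoint, so the path lies in $An(C\cup\{a,b\})$. Lemma 2 therefore applies to $T=An(O\cup\{a,b\})$ whenever

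$$C\subseteq O\subseteq An(S\cup\{a,b\}).\tag{3}$$

For (a), stack one distribution for each path, with $O=C$. For (b), stack one for each pair and each ancestral set containing that pair.

For (c), form $O$ by including each node independently with probability $\varphi^{-2}=1-\varphi^{-1}$. A path with $r$ colliders has more than $2r$ nodes. Hence (3) has probability at least $\varphi^{-2r}\varphi^{-(n-2r)}=\varphi^{-n}$. For each pair and each $O$, stack $\lceil M\Pr(O)\rceil$ copies. Then $s(P)\ge M\varphi^{-n}$ and $h(P)\le n^3(M+2^n)$. Let $M\to\infty$. Q.E.D.

**Remark:** Pearl simulates Markov networks by adding auxiliary sinks and clamping them. If we count only triplets whose conditioning sets contain every sink, then $T=U$ always works and $n^3$ bits suffice. The larger costs below come from the freedom to observe a collider or leave it unobserved.

### 4.2 How Weak Must the Weakest Dependency Be?

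**Theorem 3:** For every even $n\ge2$ there is a Bayes network on $n$ nodes, each with at most two parents and four neighbors, whose cost is at least $\varphi^{n/2-1}$.

**Proof:** Let $n=2m$. Take the chain $v_0\to\dots\to v_m$, and add sinks

$$v_{i-1}\to c_i\leftarrow v_{i+1},\qquad 1\le i<m.$$

Call $E\subseteq\{1,\dots,m-1\}$ *sparse* if it has no two consecutive elements, and put $S_E=\{v_i,c_i:i\in E\}$. The triplet $(v_0,S_E,v_m)$ is displayed, because each observed $v_i$ can be bypassed through $c_i$. The number of sparse sets is the Fibonacci number $F_{m+1}\ge\varphi^{m-1}$.

Let $W_i=\{v_0,\dots,v_i,c_1,\dots,c_{i-1}\}$, an ancestral set. We prove by downward induction that, for every $R\subseteq W_i$,

$$\sum_{\text{sparse }E\subseteq\{i+1,\dots,m-1\}} I(v_0;v_m\mid R,S_E)\le I(v_0;v_i\mid R).\tag{4}$$

This is trivial for $i=m$ and follows from (2) for $i=m-1$.

Let $i\le m-2$. By induction, the sets omitting $i+1$ contribute at most $I(v_0;v_{i+1}\mid R)$. The sets containing $i+1$ omit $i+2$, and contribute at most $I(v_0;v_{i+2}\mid R,v_{i+1},c_{i+1})$. The variables $v_{i+1},v_{i+2},c_{i+1}$ are jointly independent of $W_i$ given $v_i$. Lemma 1(a) now gives (4).

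At $i=0$ and $R=\emptyset$, the total strength is at most $H(v_0)$. Q.E.D.

### 4.3 The Role of Width

**Definition:** The *width* of a Bayes network is the largest size of a set of nodes none of which is an ancestor of another.

**Theorem 4:** For each fixed $w\ge1$, the largest cost of a Bayes network with $n$ nodes and width at most $w$ is $\Theta(n^{w+3})$.

**Proof:** By the theorem of Dilworth [1950], the nodes can be partitioned into at most $w$ chains of the ancestor order. An ancestral set meets each chain in an initial segment. Hence $\alpha(D)\le(n+1)^w$, and Theorem 2(b) gives the upper bound.

For the lower bound, join the following parts in series.

1. A head $x_m\to\dots\to x_0$.
2. Parallel links $x_0\to u_l\to t_0$, for $1\le l\le m$.
3. Switches $k=1,\dots,w$. Switch $k$ consists of two chains
$$t_{k-1}\to e^k_m\to\dots\to e^k_0,\qquad c^k_1\to\dots\to c^k_m,$$
and the arrows $e^k_j\to c^k_j\leftarrow t_k$ for $1\le j\le m$.
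4. A tail $t_w=y_0\to\dots\to y_m$.

A *spacer* from $v$ to $v'$ is a new node $z$ with arrows $v\to z\to v'$. Add spacers from $u_l$ to $u_{l+1}$ for $l<m$, from each $e^k_0$ to $t_k$, and from $y_m$ to $c^1_1$. Let $Z$ be the set of spacers.

One directed path now runs through all the nodes other than the $c^k_j$, and continues through the chain $c^1$. List the nodes in this order, followed by the remaining $w-1$ chains. Every arrow points forward, so the graph is acyclic, and its width is at most $w$. It has $4m+2+w(2m+3)$ nodes. Lengthening the head gives any larger number.

For $0\le i,j<m$ and $1\le l,j_1,\dots,j_w\le m$, consider $(x_i,S,y_j)$ with

$$S=Z\cup\{x_{i+1},y_{j+1}\}\cup u_{-l}\cup\bigcup_k\{e^k_{j_k-1},c^k_{j_k}\}.$$

It is displayed by the path that uses $u_l$ and crosses switch $k$ through $e^k_{j_k}\to c^k_{j_k}\leftarrow t_k$. We show in four steps that these $m^{w+3}$ triplets have total strength at most $H(x_0)$.

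Observing $Z$ blocks every path through a spacer. Consequently, if $v$ is one of the $x_i$, $t_k$ or $y_j$, any conditioning set containing $Z$ and $v$ separates the part of the series before $v$ from the part after it.

i. By Lemma 1(b), the sum over $j$ is at most $I(x_i;t_w\mid S-\{y_{j+1}\})$.

ii. Treat the switches in the order $k=w,\dots,1$. Let $R$ consist of $Z$, $x_{i+1}$, $u_{-l}$ and the observed nodes of the earlier switches. Dropping the superscript $k$ and writing $r=j_k$, we claim that
$$x_i\perp e_{r-1},c_r,t_k\mid R,e_r.$$
Stop a path from $x_i$ when it first reaches one of the three targets. If it avoids $Z$, it enters the switch at $e_m$ and descends that chain. If it reaches $e_r$, it is blocked there. Otherwise it steps to some $c_{r'}$ with $r'>r$. Following arrows from there never reaches a target, so the path has a collider $c_{r''}$ with $r''>r$. Neither this collider nor any of its descendants is observed. This proves the claim.

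Lemma 1(a) now gives
$$I(x_i;t_k\mid R,e_{r-1},c_r)\le I(x_i;e_r\mid R)-I(x_i;e_{r-1}\mid R).$$
The sum over $r$ is at most $I(x_i;e_m\mid R)\le I(x_i;t_{k-1}\mid R)$.

iii. We are left with the terms $I(x_i;t_0\mid Z,u_{-l},x_{i+1})$. By Lemma 1(b), their sum over $i$ is at most $I(x_0;t_0\mid Z,u_{-l})$.

iv. Let $Z'$ be the spacers between the $u_l$. Given $Z'$ and all the $u_l$, the node $x_0$ is separated from $t_0$ and $Z-Z'$. By (1) and (2),
$$I(x_0;t_0\mid Z,u_{-l})\le I(x_0;t_0,Z-Z'\mid Z',u_{-l})\le I(x_0;u_l\mid Z',u_{-l}).$$
For fixed values of $x_0$ and $Z'$, the probability $P(u_1,\dots,u_m,Z'\mid x_0)$ is a product of functions of the individual $u_l$. They are therefore mutually independent given $x_0,Z'$, and Lemma 1(c) bounds the sum over $l$ by $H(x_0)$. Q.E.D.

### 4.4 How Many Dependencies Must Be Weak?

The triplets used so far were specially chosen, and one might hope to avoid the cost by giving up a few dependencies. The next theorem rules this out.

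**Theorem 5:** There are Bayes networks $D_n$ on $n$ nodes, and numbers $\varepsilon_n\to0$, such that:

(a) all but a fraction $\varepsilon_n$ of all triplets are displayed by $D_n$;

(b) in every $P$ that fits $D_n$, all but a fraction $\varepsilon_n$ of all triplets have strength at most $2^{-n/\log^3 n}\,h(P)$.

**Proof:** We may assume $n$ is large. Let $r$ be the least integer with $2^{2r-1}\ge32\ln n$. Put $\omega=2^{-(2r-1)}$ and $k=1/(16\omega^2)$.

The network consists of disjoint sets $A_1,\dots,A_m$ of parentless nodes, called *hubs*. Consecutive hubs are joined by $k$ disjoint *channels* of the form

$$A_t\to c_1\leftarrow f_1\to c_2\leftarrow\dots\leftarrow f_{r-1}\to c_r\leftarrow A_{t+1}.$$

Here every node of $A_t$ is a parent of $c_1$, and every node of $A_{t+1}$ is a parent of $c_r$.

The channels between two hubs contain $O(\log^2n\,\log\log n)$ nodes. Give each hub $\lceil\log^{5/2}n\rceil$ nodes, take $m$ as large as possible, and put the leftover nodes in the last hub. Then $m=\Theta(n/\log^{5/2}n)$. All but a fraction $o(1)$ of the pairs of nodes can be written as $a\in A_i$, $b\in A_j$ with

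$$j-i\ge 2n/\log^3n.\tag{5}$$

Fix such a pair, and choose $S\subseteq U-\{a,b\}$ uniformly.

A *defect* of a channel is an unobserved $c$-node or an observed $f$-node. A channel is *open* if it has no defect, which happens with probability $\omega$. The probability that two given consecutive hubs have no open channel is at most $e^{-k\omega}\le n^{-2}$. Thus, with probability $1-o(1)$, all consecutive hubs have an open channel and every hub has an unobserved node. These give an active path from $a$ to $b$, proving (a).

For (b), let $L_t$ consist of all hubs and channels to the left of $A_t$. Put

$$\Phi_t=\mathbb E\,I(a;A_t\mid S\cap L_t),\qquad i\le t\le j.$$

Clearly $\Phi_i\le H(a)$. Each hub separates its left from its right, so (1) and (2) give $\mathbb E\,I(a;b\mid S)\le\Phi_j$. We shall prove

$$\Phi_{t+1}\le\Phi_t/2.\tag{6}$$

Fix $R=S\cap(L_t\cup A_t)$, and let $Q$ be the random set of observed nodes in the channels from $A_t$ to $A_{t+1}$. Define two sets $V^-$ and $V^+$ as follows.

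- A channel with a defect contributes to both sets its observed nodes up to and including the position of its leftmost defect.
- An open channel contributes nothing to $V^-$ and contributes $\{c_1,f_1\}$ to $V^+$.

We have $V^-\subseteq Q$. Moreover, $R\cup V^+$ separates $a$ from $(A_{t+1}\cup Q)-V^+$. To see this, stop a path from $a$ at its first target. After its last visit to $A_t$, it runs along one channel. Before reaching the target it must pass the leftmost defect, or $f_1$ if the channel is open. It is blocked there.

For a set $V$ of nodes of these channels, write $F(V)=I(a;V\mid R)$. By (1) and (2),

$$I(a;A_{t+1}\mid R,Q)=I(a;A_{t+1},Q\mid R)-I(a;Q\mid R)\le F(V^+)-F(V^-),\tag{7}$$

$$0\le F(V)\le I(a;A_t\mid R)\le I(a;A_t\mid S\cap L_t).\tag{8}$$

Now compare the distributions of the two random sets. The channels contribute independently. A channel contributes $\emptyset$ and $\{c_1,f_1\}$ to $V^-$ with probabilities $\frac12+\omega$ and $\frac14$. For $V^+$ these probabilities are $\frac12$ and $\frac14+\omega$. All other probabilities agree.

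The relative entropy for one channel, in nats, is at most the chi-square divergence, which is at most $6\omega^2$. For all $k$ channels it is at most $6k\omega^2=3/8$. By Pinsker's inequality, the total variation distance between $V^+$ and $V^-$ is at most $\sqrt{3/16}<1/2$.

Averaging (7) over $Q$, using (8), and then averaging over $R$ proves (6). By (5), the mean strength of $(a,S,b)$ is at most $2^{-2n/\log^3n}h(P)$. Markov's inequality gives (b), uniformly in $P$. Q.E.D.

**Remark:** By Theorem 2(c), the exponent in (b) is optimal up to a factor $O(\log^3n)$.

## 5. RANDOM BAYES NETWORKS

### Is high cost exceptional?

The preceding networks were designed to be costly. We now show that exponential cost is the usual case for sparse networks above the giant-component threshold. The first step is a general source of competing triplets.

### 5.1 Competition among Induced Paths

**Definition:** A *block system* in a Bayes network consists of:

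1. disjoint ancestral sets, called *blocks*, each inducing a tree when directions are ignored;
2. an undirected graph $\Gamma$ whose vertices are the blocks;
3. for each edge $BB'$ of $\Gamma$, a *connector*, which is a node outside the blocks with exactly two parents, one in $B$ and one in $B'$.

In a fitting distribution the blocks are mutually independent. Given the blocks, the connectors are independent, and each depends only on its parents.

Fix a node $x$ in a block $B_0$. An induced path $\rho=(B_0,\dots,B_i)$ of $\Gamma$, with $i\ge1$, determines a *route* in the network. The route starts at $x$, passes through the successive trees and connectors, and ends at its first node $y_\rho$ in $B_i$.

Let $W(\rho)$ be the union of the blocks $B_0,\dots,B_{i-1}$, their neighboring blocks other than $B_i$, and the connectors of all edges at $B_0,\dots,B_{i-1}$. A set $R\subseteq W(\rho)$ *opens* $\rho$ if it meets the route exactly in its colliders.

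**Lemma 3:** Suppose $R$ opens $\rho=(B_0,\dots,B_i)$, and let $L\ge i$. To each induced path $\pi$ with $L$ edges that begins with $\rho$, one can assign a displayed triplet $(x,S_\pi,y_\pi)$ so that every fitting distribution satisfies

$$\sum_\pi I(x;y_\pi\mid S_\pi)\le I(x;B_i\mid R).$$

**Proof:** Use downward induction on $i$. For $i=L$, take $S_\rho=R$.

For $i<L$, let $\rho_1,\dots,\rho_r$ be the induced paths extending $\rho$ by one edge. If there are none, the sum is empty. Let $B'_j$ and $c_j$ be the new block and connector of $\rho_j$. Let $C_j\subseteq B_i\cup\{c_j\}$ be the set of new colliders on its route.

Record each route as a word of forward and backward steps, according to the directions of its arrows. Number the routes in dictionary order, with forward preceding backward.

Suppose $v\in B_i$ is a collider on route $j$ and a non-collider on route $j'$. Since $B_i$ is a tree, the routes agree up to $v$, and both reach it by a forward step. Route $j$ then steps backward and route $j'$ steps forward. Hence $j'<j$. In other words, $C_j$ contains no non-collider of a later route.

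It follows that $\rho_j$ is opened by

$$R_j=R\cup(C_1\cup B'_1)\cup\dots\cup(C_{j-1}\cup B'_{j-1})\cup C_j\ \subseteq\ W(\rho_j).$$

By induction and (1), the total strength is at most

$$\sum_j I(x;B'_j\mid R_j)\le I(x;C_1,B'_1,\dots,C_r,B'_r\mid R).$$

Because the $\rho_j$ are induced, no $B'_j$ or $c_j$ meets $W(\rho)$. Every connector in $W(\rho)$ has its parents in $W(\rho)\cup B_i$. So the $B'_j$ and $c_j$ are jointly independent of $W(\rho)$ given $B_i$. Since $x$ and $R$ lie in $W(\rho)$, rule (2) bounds the last expression by $I(x;B_i\mid R)$. Q.E.D.

### 5.2 The Threshold

Let $D(n,p)$ be the network on $\{1,\dots,n\}$ in which each arrow $i\to j$, $i<j$, is present independently with probability $p$. Ignoring directions gives the random graph $G(n,p)$. We write *whp* for "with probability tending to one," and use three classical facts.

- **(R1)** If $np\le d$ for a constant $d<1$, then whp every component of $G(n,p)$ has $O(\log n)$ vertices and at most one cycle [Erdős & Rényi, 1960].
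- **(R2)** If $N\to\infty$ and $Np\to1$, then for each fixed $k$ the number of $k$-vertex tree components of $G(N,p)$, divided by $N$, tends in probability to $k^{k-2}e^{-k}/k!$ [Erdős & Rényi, 1960].
- **(R3)** There are constants $\kappa,\delta>0$ such that whp $G(M,\kappa/M)$ has an induced path with at least $\delta M$ vertices [Frieze & Jackson, 1987].

**Theorem 6:** Fix $d>0$, and let $D=D(n,p)$.

(a) If $d<1$ and $p\le d/n$, then whp $\operatorname{cost}(D)=O(\log^3n)$.

(b) If $d>1$, there is $\gamma=\gamma(d)>0$ such that, whenever $p\ge d/n$ and $p\to0$, whp

$$e^{\gamma/p}\le\operatorname{cost}(D)\le n^4e^{2/p}.$$

In particular, for $p=d/n$ with $d>1$, the cost is whp $e^{\Theta(n)}$.

**Proof:** In case (a), (R1) shows that each component has $k=O(\log n)$ nodes and at most $k^2$ paths. Apply the construction of Theorem 2(a) independently in each component. This gives $s(P)\ge1$ and $h(P)=O(\log^3n)$.

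For the upper bound in (b), put $q=1-p$. A $k$-element set of nodes is determined by the numbers $g_1\le\dots\le g_k$ of non-members preceding its successive members. It is ancestral with probability $q^{g_1+\dots+g_k}$. For each $k$, the sum of these probabilities is at most the generating function of integer partitions,

$$\prod_{i\ge1}\frac1{1-q^i}=\exp\sum_{r\ge1}\frac{q^r}{r(1-q^r)}\le\exp\sum_{r\ge1}\frac1{r^2p}=e^{\pi^2/(6p)}.$$

Thus $\mathbb E\,\alpha(D)\le(n+1)e^{\pi^2/(6p)}$, and whp $\alpha(D)\le ne^{2/p}$. Apply Theorem 2(b).

The lower bound takes four steps. The first two expose the arrows in two rounds, in the usual manner of sprinkling arguments.

i. *Blocks.* Put $N=\lfloor1/p\rfloor$, and fix an integer $K\ge2$ with
$$(d-1)e^{-d}\sqrt K/32\ge3\kappa.$$
Expose the arrows among the first $N$ nodes. Stirling's bound gives $k^{k-2}e^{-k}/k!\ge k^{-5/2}/e$. Summing over $K<k\le2K$ and using (R2), we find whp at least
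$$M=2\lfloor NK^{-3/2}/32\rfloor$$
tree components with more than $K$ nodes. They are ancestral in $D$. Take $M$ of them as blocks, and mark $K$ nodes in each.

ii. *Connectors.* Call a node $v$, with $N<v\le d/p$, *eligible* if its parents are exactly two marked nodes from different blocks. These events are independent. For each specified pair of blocks the probability is
$$K^2p^2(1-p)^{v-3}\ge(1-o(1))K^2p^2e^{-d}.$$
The expected number of eligible nodes is therefore at least
$$(1-o(1))(d-1)N\,\frac{M^2}{2}K^2p^2e^{-d}\ge(3-o(1))\kappa M.$$
So whp there are at least $2\kappa M$ of them. Given which nodes are eligible, their pairs of blocks are independent and uniform.

Keep the first $Q$ eligible nodes, where $Q$ is an independent Poisson variable of mean $-\binom M2\ln(1-2\kappa/M)\sim\kappa M$. Whp there are enough. Retaining one connector per pair gives a block system whose graph $\Gamma$ agrees, outside an event of probability $o(1)$, with a graph distributed as $G(M,2\kappa/M)$.

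iii. *Many induced paths.* Put $\ell=\lceil\delta M/2\rceil$. A random half of the vertices of $G(M,2\kappa/M)$ induces $G(M/2,\kappa/(M/2))$. By (R3) and Markov's inequality, whp at least half of the $M/2$-element vertex sets of $\Gamma$ contain an induced path on $\ell$ vertices.

Any one such path lies in at most a fraction $2^{-\ell}$ of these sets. Hence there are at least $2^{\ell-1}$ paths. At least
$$J=2^{\ell-1}/M^2=e^{\Omega(1/p)}$$
of them begin with the same two blocks $B_0,B_1$.

iv. *Competition.* Let $c$ be the connector of $B_0B_1$, and let $x$ be its parent in $B_0$. The set $\{c\}$ opens $(B_0,B_1)$. Lemma 3 supplies at least $J$ displayed triplets of total strength at most $H(x)$. Thus $\operatorname{cost}(D)\ge J$. Q.E.D.

### 5.3 Gaussian Models

For Gaussian variables the conclusion needs no normalization by entropy.

**Corollary 1:** For each $d>1$ there is $\gamma'>0$ such that whp $D=D(n,d/n)$ has the following property. In every nonsingular Gaussian distribution that fits $D$, with one real variable per node, some displayed triplet has partial correlation at most $e^{-\gamma'n}$ in absolute value.

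**Proof:** Lemma 3 uses only (1), (2) and conditional independence, so it holds for Gaussian distributions. Measure information in nats. Suppose all displayed partial correlations have absolute value at least $\lambda>0$. Then each displayed triplet has strength at least $-\frac12\ln(1-\lambda^2)\ge\lambda^2/2$.

In step iv above, choose a neighbor $t$ of $x$ in $B_0$, and put $Y=B_1\cup\{c\}$. The set $\{t,c\}$ also opens $(B_0,B_1)$. Therefore

$$J\lambda^2/2\le I(x;B_1\mid t,c)\le I(x;Y\mid t).$$

Scale $x$ to have variance one, and write $1/\operatorname{Var}(x\mid t)=1+\xi$ and $1/\operatorname{Var}(x\mid Y)=1+\eta$. Since $t\perp Y\mid x$, we have $1/\operatorname{Var}(x\mid t,Y)=1+\xi+\eta$.

The squared partial correlation of $t$ and $x$ given $Y$ is thus $\xi/(1+\xi+\eta)$. It is at least $\lambda^2$, because $t$ and $x$ are adjacent. Consequently

$$I(x;Y\mid t)=\tfrac12\ln\frac{1+\xi+\eta}{1+\xi}\le\ln\frac1\lambda\le\frac1\lambda.$$

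It follows that $\lambda\le(2/J)^{1/3}=e^{-\Omega(n)}$. Q.E.D.

**Remark:** $D(n,p)$ is the graph model simulated by Kalisch & Bühlmann [2007]. Their assumptions require faithfulness and bound every nonzero partial correlation below by an inverse power of the sample size. At constant mean degree above one, Corollary 1 shows that whp these assumptions can hold only for samples exponentially large in the number of nodes. As Uhler et al. [2013] observe, the consistency proof needs the bound only for a restricted family of triplets. Our lower bounds do not address that weaker condition.

## 6. SUMMARY

The existence of perfect maps has a polynomial quantitative form for Markov networks and for Bayes networks of fixed width. Each unit of width adds exactly one to the worst-case exponent. No such form holds for general Bayes networks, whatever the number of values per variable. The obstruction can affect almost every triplet of a suitable network, and it is present in almost every random network of constant mean degree above one.

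We have not determined the base of the worst-case exponential. Theorems 2 and 3 place it between $\sqrt\varphi$ and $\varphi$.
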